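\documentclass[11pt]{article}

\usepackage{amsmath,amsfonts,natbib}
\usepackage[margin = 1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\one}{\mathbf{1}}
\newcommand{\bX}{\mathbf{X}}

\title{A short proof of sure screening for the cumulative Kolmogorov filter}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We give a short proof of the sure screening theorem of \citet{kim2017} by bounding the
estimation error with a weighted average of one-sample Kolmogorov statistics and applying
Jensen's inequality. The argument improves the exponent in the failure probability and
removes the factor $n$ in front of it.
\end{abstract}

\section{Introduction}
Marginal screening, introduced by \citet{fan2008}, reduces a high-dimensional regression
problem by scoring the covariates one at a time. For a real response $Y$ and covariates
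$\bX=(X_1,\ldots,X_p)^T$, a screening rule should retain, with high probability, every
member of
$$
S^*=\{j:\mbox{the conditional law of $Y$ given $\bX$ depends on $X_j$}\}.
$$

The Kolmogorov filter of \citet{mai2013} treats a binary response and uses a two-sample
Kolmogorov--Smirnov statistic as the score. \citet{mai2015} handle general responses by
adding such scores over several slicing schemes. Building on the cumulative slicing of
\citet{zhu2010}, \citet{kim2017} average over all ways of cutting a covariate in two. Their
main theorem is an exponential bound on the probability that this cumulative Kolmogorov
filter (CKF) misses a member of $S^*$.

The difficulty is that the $n$ statistics being averaged are dependent, and those with an
extreme cut point are inaccurate. The proof of \citet{kim2017}, the only one we know of,
gives each cut its own tolerance, takes a union bound over the cuts, sets aside the last
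cut, and controls a remainder by Bernstein's inequality. We replace these four steps with
one use of convexity. Every source of error, including the last cut and the remainder,
satisfies the same exponential moment bound, and such a bound survives averaging whatever
the dependence.

\section{Cumulative Kolmogorov filter}
Let $(Y_i,\bX_i)$, $i=1,\ldots,n$, be independent copies of $(Y,\bX)$, with
$\bX_i=(X_{i1},\ldots,X_{ip})^T$. As in \citet[Appendix B]{kim2017}, the observed values of
each covariate are taken to be distinct almost surely; that is, each $X_j$ has a continuous
distribution function. Section \ref{sec:ties} shows that their theorem is false without this
condition. The law of $Y$ and the dependence among the variables are arbitrary.

Write $F(\cdot|X_j\le x)$ and $F(\cdot|X_j>x)$ for the distribution functions of $Y$ on the
two slices cut at $x$. Write $\hat F$ for their empirical versions, with $\hat F=0$ on an
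empty slice. For $0<P(X_j\le x)<1$, put
\begin{align*}
k_j(x)&=\sup_y|F(y|X_j>x)-F(y|X_j\le x)|, & K_j&=E\,k_j(X_j),\\
\hat k_j(x)&=\sup_y|\hat F(y|X_j>x)-\hat F(y|X_j\le x)|, &
\hat K_j&=\frac1n\sum_{i=1}^n\hat k_j(X_{ij}).
\end{align*}
All four quantities lie in $[0,1]$. CKF returns the set $\hat S(d_n)$ of indices of the
$d_n$ largest scores $\hat K_j$.

For independent $V_1,\ldots,V_s$ with a common distribution function $G$, we call
$$
W=\sup_y\Big|\sum_{i=1}^s\big(\one_{\{V_i\le y\}}-G(y)\big)\Big|
$$
their \emph{discrepancy}; it is $0$ when $s=0$. The one result we quote, also used by
\citet{kim2017}, is the Dvoretzky--Kiefer--Wolfowitz (DKW) inequality with the constant of
\citet{massart1990}: for every $G$, $s\ge1$ and $t>0$,
\begin{equation}\label{dkw}
P(W>t\sqrt s)\le 2\exp(-2t^2).
\end{equation}
See \citet{reeve2024} for a short proof. We use it in the following integrated form, which
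leaves room for one additional observation.

\begin{lemma}\label{one}
Let $W$ be the discrepancy of a sample of size $m-1\ge0$, and let $Z=(1+W)/\sqrt m$. Then
$E\exp(Z^2)\le 9$.
\end{lemma}

\section{The Sure Screening Property}
The separation condition is that of \citet{kim2017}.

\begin{assumption}\label{ass}
Some nonempty proper subset $S$ of $\{1,\ldots,p\}$ contains $S^*$ and satisfies
$$\Delta_S=\min_{j\in S}K_j-\max_{j\notin S}K_j>0.$$
\end{assumption}

\begin{theorem}\label{main}
If Assumption \ref{ass} holds and $d_n\ge|S|$, then
\begin{equation}\label{new}
P\big(S^*\subseteq\hat S(d_n)\big)\ge 1-9p\exp(-n\Delta_S^2/100).
\end{equation}
In particular, if $\Delta_S>4/n$, then
\begin{equation}\label{old}
P\big(S^*\subseteq\hat S(d_n)\big)\ge
1-p\big(4n\exp(-n\Delta_S^2/128)+2\exp(-n\Delta_S^2/16)\big).
\end{equation}
The left side of \eqref{new} converges to one whenever $\Delta_S\gg\sqrt{(\log p)/n}$.
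\end{theorem}

Theorem 3.2 of \citet{kim2017} consists of \eqref{old} and of convergence under the stronger
requirement $\Delta_S\gg\sqrt{\log(pn)/n}$.

\section{A toy example with ties}\label{sec:ties}
\citet{kim2017} exclude ties in their proof but not in their statement. To see that the
exclusion is needed, take $n\ge3$, $p=2$ and $d_n=1$. Let $X_1$ be uniform on $(0,1)$ and
$Y=\one_{\{X_1>1/2\}}$. Independently, let $X_2$ equal $0$ with probability $1-n^{-2}$ and be
uniform on $(0,1)$ otherwise. Then $k_1(x)=1/\{2\max(x,1-x)\}$ and $k_2=0$, so Assumption
\ref{ass} holds with $S=S^*=\{1\}$ and $\Delta_S=\log2$.

With probability at least $1-1/n$, every $X_{i2}$ is zero. All upper slices of $X_2$ are
then empty, and $\hat K_2=1$. On the other hand, $\hat K_1<1$ almost surely, because at most
one of the $n-1$ cuts of $X_1$ with two nonempty slices separates the zero responses from the
ones. Hence the left side of \eqref{old} is at most $1/n$, while the right side tends to one.

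\section{Discussions}
Several ingredients come from earlier work. Applying DKW within a slice goes back to
\citet{mai2013}. The comparison of $\hat K_j$ with $n^{-1}\sum_i k_j(X_{ij})$ and the
summation of errors of order $m^{-1/2}$ are from \citet{kim2017}. Conditioning on one order
statistic is classical \citep{david2003}, and our convexity step is the usual proof of the
triangle inequality for Orlicz norms \citep[see][Section 2.2, for these norms]{vaart1996}.
What we add is the reduction of the whole error to the single average \eqref{average} below.

This route also avoids three steps that need repair in the arXiv version of \citet{kim2017}.
First, DKW is applied there conditionally on all of $X_{1j},\ldots,X_{nj}$, and under that
conditioning the responses in a slice are in general not a sample from the law of the slice.
Second, the tolerances are not symmetric under reversal of the ranks, so the final symmetry
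argument does not cover the small upper slices. Third, ordering the scores requires accuracy
$\Delta_S/2$ rather than $\Delta_S$, which would turn their constant $128$ into $512$.
Theorem \ref{main} shows that their stated bound is nevertheless correct.

Finally, \eqref{old} does not depend on Massart's theorem. Appendix \ref{app:count}, which
is not needed for the main proof, shows that a count of lattice paths can take its place.

\begin{thebibliography}{99}

\bibitem[David and Nagaraja(2003)]{david2003}
David, H. A. and Nagaraja, H. N. (2003). \emph{Order Statistics}, 3rd edn, Wiley, Hoboken.

\bibitem[Fan and Lv(2008)]{fan2008}
Fan, J. and Lv, J. (2008). Sure independence screening for ultrahigh dimensional feature
space, \emph{Journal of the Royal Statistical Society: Series B} \textbf{70}: 849--911.

\bibitem[Kim and Shin(2017)]{kim2017}
Kim, A. K. H. and Shin, S. J. (2017). The cumulative Kolmogorov filter for model-free
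screening in ultrahigh dimensional data, \emph{Statistics \& Probability Letters},
doi:10.1016/j.spl.2017.03.012; arXiv:1701.01560.

\bibitem[Mai and Zou(2013)]{mai2013}
Mai, Q. and Zou, H. (2013). The Kolmogorov filter for variable screening in high-dimensional
binary classification, \emph{Biometrika} \textbf{100}: 229--234.

\bibitem[Mai and Zou(2015)]{mai2015}
Mai, Q. and Zou, H. (2015). The fused Kolmogorov filter: A nonparametric model-free screening
method, \emph{The Annals of Statistics} \textbf{43}: 1471--1497.

\bibitem[Massart(1990)]{massart1990}
Massart, P. (1990). The tight constant in the Dvoretzky--Kiefer--Wolfowitz inequality,
\emph{The Annals of Probability} \textbf{18}: 1269--1283.

\bibitem[Reeve(2024)]{reeve2024}
Reeve, H. W. J. (2024). A short proof of the Dvoretzky--Kiefer--Wolfowitz--Massart
inequality, arXiv:2403.16651.

\bibitem[van der Vaart and Wellner(1996)]{vaart1996}
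van der Vaart, A. W. and Wellner, J. A. (1996). \emph{Weak Convergence and Empirical
Processes}, Springer, New York.

\bibitem[Wei and Dudley(2011)]{wei2011}
Wei, F. and Dudley, R. M. (2011). Dvoretzky--Kiefer--Wolfowitz inequalities for the
two-sample case, arXiv:1107.5356.

\bibitem[Zhu et al.(2010)]{zhu2010}
Zhu, L.-P., Zhu, L.-X. and Feng, Z.-H. (2010). Dimension reduction in regressions through
cumulative slicing estimation, \emph{Journal of the American Statistical Association}
\textbf{105}: 1455--1466.

\end{thebibliography}

\appendix

\section{Proof of Lemma \ref{one}}
If $m=1$, then $Z=1$. Otherwise put $s=m-1$. The Cauchy--Schwarz inequality gives
$(1+W)^2\le(1+s)(1+W^2/s)$, that is, $Z^2\le1+W^2/s$. By \eqref{dkw},
$P(e^{W^2/s}>u)\le2u^{-2}$ for $u>1$. Therefore
$$
E\exp(Z^2)\le e\Big(1+\int_1^\infty2u^{-2}\,du\Big)=3e<9.
$$

\section{Proof of Theorem \ref{main}}\label{app:main}
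If $|\hat K_j-K_j|<\Delta_S/2$ for all $j$, then every score in $S$ exceeds every score
outside $S$, so $S^*\subseteq S\subseteq\hat S(d_n)$. By Markov's inequality and Lemma
\ref{moment} below, each $j$ violates this condition with probability at most
$9\exp(-n\Delta_S^2/100)$. Summing over $j$ proves \eqref{new}, and the limit statement
follows since $p\ge2$. If $\Delta_S>4/n$, then $n>4$ because $\Delta_S\le1$. Thus $9\le4n$,
and \eqref{new} implies \eqref{old}.

\begin{lemma}\label{moment}
For every $j$ and $n$, $\;E\exp\{n(\hat K_j-K_j)^2/25\}\le9$.
\end{lemma}

\noindent\textit{Proof of Lemma \ref{moment}.}
Let $D^-(x)=\sup_y|\hat F(y|X_j\le x)-F(y|X_j\le x)|$, and define $D^+(x)$ in the same way
for the slice $X_j>x$. Let $a_m$ be the $m$th smallest and $b_m$ the $m$th largest of
$X_{1j},\ldots,X_{nj}$. Since $|\hat k_j-k_j|\le D^-+D^+$,
\begin{equation}\label{split}
n|\hat K_j-K_j|\le\sum_{m=1}^nD^-(a_m)+\sum_{m=1}^nD^+(b_m)+R,
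\qquad R=\Big|\sum_{i=1}^n\big(k_j(X_{ij})-K_j\big)\Big|.
\end{equation}

Condition on $a_m$, on the index that attains it, and on the set of indices $i$ with
$X_{ij}<a_m$. This restricts each observation separately. Hence the $m-1$ responses with
$X_{ij}<a_m$ remain independent, and by continuity of the law of $X_j$ each has distribution
function $F(\cdot|X_j\le x)$ with $x=a_m$. Let $W_m^-$ be their discrepancy. Under the
corresponding conditioning at $b_m$, the $m-1$ responses with $X_{ij}>b_m$ are a sample from
$F(\cdot|X_j>x)$ with $x=b_m$. Let $W_m^+$ be their discrepancy. Finally, let $W_0$ be the
discrepancy of the sample $k_j(X_{ij})$, $i<n$. Then
\begin{equation}\label{three}
mD^-(a_m)\le1+W_m^-,\qquad mD^+(b_m)\le1+W_m^+,\qquad R\le1+W_0.
\end{equation}
The first bound holds because the observation at the cut adds one summand in $[-1,1]$. The
second holds because $(m-1)D^+(b_m)=W_m^+$ and $D^+\le1$, also when $m=1$. For the third, the
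identity $v=1-\int_0^1\one_{\{v\le y\}}\,dy$ on $[0,1]$ bounds the sum over $i<n$ by $W_0$ in
absolute value, and the last summand lies in $[-1,1]$.

Put $Z_m^\pm=(1+W_m^\pm)/\sqrt m$ and $Z_0=(1+W_0)/\sqrt n$. By Lemma \ref{one}, applied
conditionally in the case of $Z_m^\pm$, each of these variables satisfies $E\exp(Z^2)\le9$.
Substituting \eqref{three} into \eqref{split} gives
\begin{equation}\label{average}
\frac{\sqrt n}{5}\,|\hat K_j-K_j|\le
\frac{Z_0}{5}+\sum_{m=1}^n\frac{Z_m^-+Z_m^+}{5\sqrt{nm}}.
\end{equation}
The weights on the right are nonrandom, and they sum to at most one because
$\sum_{m=1}^nm^{-1/2}\le2\sqrt n$. So the left side is at most a fixed convex combination of
the $Z$'s. Jensen's inequality for $z\mapsto\exp(z^2)$, which is convex and increasing on
$[0,\infty)$, proves the lemma. \hfill$\Box$

\section{Proof of (\ref{old}) without the DKW inequality}\label{app:count}
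We prove directly that the variable $Z$ of Lemma \ref{one} satisfies
\begin{equation}\label{weak}
E\exp(4Z^2/5)\le45.
\end{equation}
This is clear for $m=1$, so let $s=m-1\ge1$. Write $V_i=G^{-1}(U_i)$, where $G^{-1}$ is the
quantile function and $U_1,\ldots,U_s,U_1',\ldots,U_s'$ are independent and uniform on
$(0,1)$. Put $M=\sup_u|\sum_i(\one_{\{U_i\le u\}}-\one_{\{U_i'\le u\}})|$. Averaging over the
$U_i'$ gives the standard symmetrization bound $W\le E(M|U_1,\ldots,U_s)$.

As $u$ increases, the sum defining $M$ traces a uniformly random path of $2s$ steps $\pm1$
from $0$ to $0$. By reflection at the first visit, $\binom{2s}{s+r}$ of these paths reach a
given level $r\in\{1,\ldots,s\}$. This is the classical count used by Gnedenko and Korolyuk;
see \citet[Section 2]{wei2011}. Applying $(1-v)/(1+v)\le e^{-2v}$ with $v=(2i-1)/(2s+1)$,
$$
P(M\ge r)\le2\,\frac{\binom{2s}{s+r}}{\binom{2s}{s}}
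=2\prod_{i=1}^r\frac{s+1-i}{s+i}
\le2\exp\Big(-\frac{2r^2}{2s+1}\Big)\le2e^{-r^2/m}.
$$
Since $M\in\{0,\ldots,s\}$, the final bound holds for all real $r>0$. Also
$Z^2\le2+W^2/m$, because $W\le m-1$. Hence, by Jensen's inequality,
$$
E\exp(4Z^2/5)\le e^{8/5}E\exp\Big(\frac{4M^2}{5m}\Big)
\le e^{8/5}\Big(1+\int_1^\infty2u^{-5/4}\,du\Big)=9e^{8/5}<45.
$$

With \eqref{weak} in place of Lemma \ref{one}, the argument of Appendix \ref{app:main} bounds
the failure probability by $45p\exp(-n\Delta_S^2/125)$. This gives \eqref{old} for $n\ge12$.
For $n\le11$ the right side of \eqref{old} is negative, so there is nothing to prove.

\end{document}
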